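# RIPPLES IN A SMOOTHED PRODUCTION SCHEDULE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

How far must an optimal schedule for the production smoothing problem of Johnson and Dantzig move when a requirement is revised? Let the unit costs be constant, and let $\lambda$ be the cost of raising and then lowering the production rate by one unit, divided by the storage cost. Then no output and no stock need move by more than $\lfloor(1+\sqrt{1+8\lambda})/2\rfloor$ times the revision, whatever the horizon. For every $\lambda>1$ that is not a triangular number, this factor is attained at arbitrarily great distances.

Interest destroys half of this result. Let the costs be discounted, subject to a regularity condition that holds for all small rates. The bound survives before the revised period if the rate is positive, and after it if the rate is negative. On the other side, when $\lambda\ge6$, a small revision can be magnified exponentially with distance, and the growth rate stays bounded away from zero as the interest rate tends to zero.

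In the special case of Hoffman and Jacobs we also find exactly the values of $\lambda$ at which the optimal schedules can change. Whatever the requirements, they lie in the sequence $\frac12,1,2,3,\frac92,6,8,10,\dots$.

## 1. INTRODUCTION

Johnson and Dantzig [1] showed that the basic solutions of their smoothing problem can be drawn with a ruler. The drawing behaves like a chain of levers. Each straight piece of the cumulative production curve turns about a point of the requirement curve and moves the next piece. If the arms are unequal, a small forecast error is multiplied again and again. We ask whether this can happen to an optimal schedule.

When changes of rate cost nothing, the problem is a network flow, and a revision need never be magnified (Veinott [4], Granot and Veinott [5]). When they are charged for, one can use the general sensitivity theorems of Hoffman [6] and of Cook, Gerards, Schrijver and Tardos [7]. Their constants depend on the matrix alone, and §7 shows that any such constant is exponential in the horizon. The horizon-free bounds of Na and Anitescu [8] require smoothness and a uniform second-order condition. They give decay with distance, which is false here. Kunreuther and Morton [9] and Miller [10] find planning horizons, that is, situations in which the early decisions do not move at all. Miller, like [1], works with the geometry of the dual. We know of no earlier bound for this problem that holds for all requirements and is independent of the horizon.

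Our bound comes from two facts:

(1) The difference of two schedules is a sum of chains of levers. This is a counterpart of the ruler property of [1].

(2) The primal and dual curves share the same levers, and the dual conditions say that each lever balances when loaded with the storage costs. Constant costs therefore force equal arms, apart from one degenerate case which can be avoided.

The bound is proved in §5 and shown to be sharp in §6. The effect of interest is treated in §7. In §8 the same balance is applied to the cost ratio in the model of Hoffman and Jacobs [2]. That model was solved explicitly for increasing requirements in [2], and for requirements that rise and then fall in [3].

## 2. THE PROBLEM AND ITS COSTS

Let

- $T\ge2$ = the number of periods;
- $r_t\ge0$ = the requirement in period $t$, and $R_t=r_1+\dots+r_t$;
- $x_t\ge0$ = the output in period $t$, and $X_t=x_1+\dots+x_t$;
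- $u_t=X_t-R_t\ge0$ = the stock at time $t$, with $X_0=R_0=u_0=0$;
- $y_t=x_{t+1}-x_t$ = the change of rate, of either sign, with $x_0\ge0$ given.

The unit costs of production, storage, increase and decrease are nonnegative numbers $c_t,d_t,e_t,e_t^*$, and $E_t=e_t+e_t^*>0$. Put $w_t=d_t+c_t-c_{t+1}$ for $t<T$, and $w_T=d_T+c_T$. Up to a constant, the cost to be minimized is

$$C(X)=\sum_{t=1}^T w_tX_t+\sum_{t=0}^{T-1}\left(e_ty_t^++e_t^*y_t^-\right),\tag{1}$$

where $y^\pm=\max(\pm y,0)$. The numbers $e_T,e_T^*$ do not occur in (1) and are kept for convenience.

Write $\Delta^2f_t=f_{t-1}-2f_t+f_{t+1}$. For $1\le t\le T-1$ put

$$h_t=w_t+\Delta^2e_t,\qquad h_t^*=w_t-\Delta^2e_t^*.$$

These are the second differences of the cost curves $e_t+\sum_{i>t}(i-t)w_i$ and $-e_t^*+\sum_{i>t}(i-t)w_i$, which correspond to $\bar R$ and $\bar R^*$ in [1]. One may think of $h_t$ as the effective storage cost. We assume throughout that the costs are **regular**:

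$$w_t>0,\qquad h_t>0,\qquad h_t^*>0,\qquad e_T<e_{T-1}+w_T.\tag{2}$$

Thus both curves are strictly convex and the upper one decreases. Let

$$\lambda=\max_{1\le t<T}E_t/h_t,\qquad K=\text{the largest integer with }K(K-1)/2\le\lambda .$$

The costs are **stationary**, with discount factor $\beta>0$, if $(c_t,d_t,e_t,e_t^*)=\beta^t(c,d,e,e^*)$. Then $h_t=h\beta^t$, $h_t^*=h^*\beta^t$ and $\lambda=(e+e^*)/h$, where

$$h=d+(1-\beta)c+e\,\frac{(1-\beta)^2}{\beta},\qquad h^*=d+(1-\beta)c-e^*\,\frac{(1-\beta)^2}{\beta}.\tag{3}$$

Such costs are regular, for every $T$, exactly when $h^*>0$ and $(\beta-1)e<\beta(c+d)$. This holds whenever $d>0$ and $\beta$ is close enough to 1. The case $\beta=1$ is that of constant costs, and $\beta<1$ is that of positive interest.

## 3. THE DUAL AND THE CONDITIONS FOR AN OPTIMUM

Omit the conditions $x_t\ge0$ for the moment. The dual variables are $p_0,\dots,p_{T-1}$, and we put $p_T=p_{T+1}=0$. Define the **gaps** $s_t=e_t-p_t$ and the **prices** $\nu_t=w_t+\Delta^2p_t$. They are the $\bar u_t$ and $\bar y_t$ of [1], and they satisfy

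$$\nu_t=h_t-\Delta^2s_t\quad(1\le t<T),\qquad \nu_T=w_T+p_{T-1},\qquad s_T=e_T.\tag{4}$$

| Primal | Dual |
|---|---|
| minimize $C(X)$ | maximize $\sum\nu_tR_t-p_0x_0$ |
| $u_t\ge0$ for $1\le t\le T$ | $\nu_t\ge0$ for $1\le t\le T$ |
| $y_t$ unrestricted for $0\le t<T$ | $0\le s_t\le E_t$ for $0\le t<T$ |

Both problems have optima. The dual feasible set is a polytope which does not depend on the requirements. Summation by parts shows that the primal objective exceeds the dual one by

$$\sum\nu_tu_t+\sum\left(s_ty_t^++(E_t-s_t)y_t^-\right).$$

Hence a feasible pair is optimal if and only if

$$\nu_tu_t=0\quad(1\le t\le T),\qquad y_t\in I_t\quad(0\le t<T),\tag{5}$$

where $I_t=[0,\infty)$ if $s_t=0$, $I_t=(-\infty,0]$ if $s_t=E_t$, and $I_t=\{0\}$ otherwise.

For $1\le t<T$, every feasible dual solution satisfies

$$s_t=0\ \Rightarrow\ s_{t-1}+s_{t+1}\le h_t,\qquad\qquad s_t=E_t\ \Rightarrow\ \nu_t\ge h_t^*>0.\tag{6}$$

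The first statement is $\nu_t\ge0$. The second follows from $p_t=-e_t^*$ and $p_{t\pm1}\ge-e^*_{t\pm1}$.

An optimal schedule therefore lowers its rate only when $u_t=0$, as in Theorem 3 of [1]. In that case $x_{t+1}=r_{t+1}+u_{t+1}\ge0$. By induction every $x_t\ge0$, so omitting these conditions has not changed the optimal schedules.

**Example.** Take $c_t=e_t^*=0$, $d_t=1$ and $e_t=5/2$, so that $K=2$. In the table, $x$ is optimal for $r$, and $x'$ is optimal after $r_9$ is raised to 10. The same dual solution verifies (5) for both.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $r_t$ | | 4 | 4 | 7 | 5 | 9 | 7 | 10 | 10 | 9 |
| $x_t$ | 5 | 5 | 5 | 5 | 5 | 9 | 9 | 9 | 9 | 9 |
| $x'_t$ | 5 | 4 | 4 | 7 | 7 | 7 | 7 | 10 | 10 | 10 |
| $s_t$ | 5/2 | 3/4 | 0 | 1/4 | 0 | 3/4 | 0 | 1/4 | 3/2 | 5/2 |
| $\nu_t$ | | 0 | 0 | 3/2 | 0 | 5/2 | 0 | 0 | 5/4 | 2 |

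Both optima are unique, since $X$ must meet $R$ at $3,5,8,9$ and may bend only at $0,2,4,6$. One extra unit in the last period changes every output, four of them by two units.

## 4. A BALANCE PROPERTY

Fix a feasible dual solution. Call a time $t$ a **hinge** if $1\le t<T$ and $s_t=0$, or if $t=T$ and $\nu_T=0$.

Let $1\le a<T$. A **left arm** is an interval $[k,a]$ such that $k<a$ is a hinge and $\nu$ vanishes strictly between $k$ and $a$. A **right arm** $[a,k']$ is defined in the same way. Two such arms form a **lever** with fulcrum $a$. Their lengths are $\ell=a-k$ and $\ell'=k'-a$.

**Theorem 1.** *(a) Let $h_t$ be nonincreasing. Then every left arm has $\ell\le K$. If a lever has $k'<T$ and $\ell>\ell'$, then $s_{k+1}=s_{k'+1}=0$.*

*(b) Let $h_t$ be nondecreasing. Then every right arm has $\ell'\le K$. If a lever has $\ell'>\ell$, then $k'<T$ and $s_{k-1}=s_{k'-1}=0$.*

*Proof.* Inside an arm, $\Delta^2s_t=h_t$. Summing twice along a left arm and a right arm gives, respectively,

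$$s_a=\ell s_{k+1}+\sum_{j=1}^{\ell-1}jh_{a-j},\qquad s_a=P+\sum_{j=1}^{\ell'-1}jh_{a+j},\tag{7}$$

where $P=s_{k'}+\ell'(s_{k'-1}-s_{k'})$. If $k'<T$, then $P=\ell's_{k'-1}\ge0$. If $k'=T$, then $P>0$, because $s_{T-1}-s_T=e_{T-1}+w_T-e_T>0$.

(a) The first formula gives $h_a\ell(\ell-1)/2\le s_a\le\lambda h_a$, so $\ell\le K$. If $\ell>\ell'$ and $k'<T$, then (7), monotonicity, and (6) at $k'$ give

$$\ell s_{k+1}+\sum_{j=1}^{\ell'}jh_{a+j}\ \le\ s_a\ \le\ \sum_{j=1}^{\ell'}jh_{a+j}-\ell's_{k'+1}.$$

Hence both gaps vanish.

(b) The second formula gives $\ell'\le K$. If $\ell'>\ell$, then in the same way

$$P+\sum_{j=1}^{\ell}jh_{a-j}\ \le\ s_a\ \le\ \sum_{j=1}^{\ell}jh_{a-j}-\ell s_{k-1}.$$

Hence $P=0$ and $s_{k-1}=0$, which is the assertion. ∎

The exceptional levers do occur when $h_t$ is constant. For $h_t=1$, the gaps $0,0,1,0,0$ give one with arms 2 and 1. The theorem says that each hinge of such a lever has a second zero gap beside it. We shall use that zero to cut the chain.

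## 5. MONOTONE EFFECTIVE STORAGE COST

**Theorem 2.** *Let the costs be regular, let $r,r'$ be nonnegative requirement schedules, and let $X$ be any optimal schedule for $r$. There is an optimal schedule $X'$ for $r'$ such that*

$$\max\left(|x'_t-x_t|,\ |u'_t-u_t|\right)\ \le\ K\sum_{i=1}^T|r'_i-r_i|\tag{8}$$

*(a) for every $t$ earlier than all the revised periods, if $h_t$ is nonincreasing;*

*(b) for every $t$ later than all the revised periods, if $h_t$ is nondecreasing;*

*(c) for every $t$, if $h_t$ is constant.*

For stationary costs the three cases are $\beta\le1$, $\beta\ge1$ and $\beta=1$.

We use a theorem of Rockafellar [11]. Call a nonzero vector of a subspace of $\mathbb R^N$ *elementary* if no nonzero vector of the subspace has support properly contained in its support. Then each nonzero vector of the subspace is a sum of elementary vectors whose nonzero coordinates agree with it in sign. Decompositions of this kind are the usual way to compare two optima [5, 7].

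*Proof.* By the triangle inequality it suffices to revise one requirement $r_m$, by an amount $\delta\ne0$. We prove (8) for $t<m$ when $h_t$ is nonincreasing, and for $t\ge m$ when it is nondecreasing, with the same choice of $X'$.

The optimal value is the maximum of finitely many affine functions of $r_m$, one for each dual vertex. Cutting the revision into finitely many parts, we may assume that one dual solution is optimal for both $r$ and $r'$. Then (5) describes both sets of optimal schedules. Among those for $r'$, choose $X'$ to minimize $\sum|u'_t-u_t|$.

**Step 1. Decomposition.** A **variation** is a vector $(\gamma;v_1,\dots,v_T;\eta_0,\dots,\eta_{T-1})$ with $\eta_t=\Delta^2G_t$, where

$$G_{-1}=G_0=0,\qquad G_t=v_t\quad(1\le t<m),\qquad G_t=v_t+\gamma\quad(t\ge m).$$

Put $v_0=0$. The variations form a subspace containing $(\delta;u'-u;y'-y)$. Decompose this vector by Rockafellar's theorem, and let $(\gamma;v;\eta)$ be one term. Each of its coordinates lies between zero and the corresponding coordinate of the sum.

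In what follows, $H$ denotes a sequence with $H_{-1}=H_0=0$. Suppose that $H\ne0$ and that each $H_t$ is either 0 or $v_t$. For small $\varepsilon>0$, the stocks of $X'-\varepsilon H$ lie between $u$ and $u'$. They are therefore nonnegative, satisfy the first part of (5), and are strictly closer to $u$. By the choice of $X'$,

> **(A)** $X'-\varepsilon H$ violates some condition $y_t\in I_t$.

The violation cannot occur where $\Delta^2H_t$ is 0 or $\eta_t$, since there the new change of rate lies between $y_t$ and $y'_t$.

If $\gamma=0$, the choice $H=v$ contradicts (A). Thus $\gamma\ne0$ in every term, and the numbers $|\gamma|$ add up to $|\delta|$. It remains to bound $|v_t|$ and $|G_t-G_{t-1}|$ by $K|\gamma|$.

Since the term is elementary and $\gamma\ne0$,

> **(B)** no $H\ne0$ vanishes wherever $v$ does and has $\Delta^2H_t=0$ wherever $\eta_t=0$.

**Step 2. The chain of levers.** Call $0$, $T$ and the times with $\eta_t\ne0$ **corners**. They divide $[0,T]$ into pieces on which $G$ is linear. The **central** piece $[k,k']$ has $k<m\le k'$, and the others are **left** or **right** pieces. A zero will always mean a zero at an integer time.

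If $v_t\ne0$, then $u_t$ or $u'_t$ is positive, so $\nu_t=0$. A corner $t$ with $v_t\ne0$ is therefore a hinge. Indeed, if $t<T$ then $I_t\ne\{0\}$, and (6) excludes $s_t=E_t$.

Let $[k,k']$ be a left piece with $v_k\ne0$. Then $v$ has a zero strictly inside it. Otherwise (B) would be contradicted by the sequence that equals $v$ up to $k$, is linear on $[k,k']$, and is zero from $k'$ on. Likewise, a right piece with $v_{k'}\ne0$ has a zero strictly inside it: use the sequence that is zero up to $k$, linear on $[k,k']$, and equal to $v$ from $k'$ on. In both cases the piece is a lever with its fulcrum at the zero, and

$$v_k/\ell=-v_{k'}/\ell'.\tag{9}$$

In particular, every left or right piece contains a zero of $v$, possibly at an end. The absolute value of its slope is thus at most the maximum of $|v|$ on it.

**Step 3. The central piece.** We claim that on the central piece $[k,k']$, either $G=0$ identically or $v$ has at least two zeros.

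Suppose not. Take a nonzero linear function $H$ on $[k,k']$ that vanishes at the zero of $v$, if there is one. Extend it to the left as $(H_k/v_k)v$ if $v_k\ne0$, and by zero otherwise. Extend it to the right in the same way. Then $H$ vanishes wherever $v$ does and bends only at corners. The corner 0 needs a separate check. If $k=0$, then $\eta_0=G_1\ne0$. If $k\ge1$, then $\Delta^2H_0=H_1$ is a multiple of $v_1=\eta_0$. So $H$ contradicts (B).

It follows that on the central piece either $G$ is the constant $0$ or $\gamma$, or

$$G_a=0,\qquad G_b=\gamma\qquad\text{for some }k\le a<m\le b\le k'.$$

The slope is at most $|\gamma|$ in absolute value. If $G$ is constant, then $|v_t|\le|\gamma|$ on the piece. Otherwise

$$|v_t|\le|\gamma|\max(1,a-k)\quad(k\le t<m),\qquad |v_t|\le|\gamma|\max(1,k'-b)\quad(m\le t\le k').$$

If $k<a$, then $v$ has no zero on $[k,a)$, so $[k,a]$ is a left arm. Similarly $[b,k']$ is a right arm if $b<k'$. Theorem 1 now gives the required bound on the central piece.

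**Step 4. The left pieces.** Let $h_t$ be nonincreasing. It suffices to show that $|v_k|\le|v_{k'}|$ on every left piece $[k,k']$. If this fails, the piece is a lever with $\ell>\ell'$, by (9). Theorem 1 gives $s_{k+1}=s_{k'+1}=0$.

Let $j$ be the one of $k,k'$ at which $v=G$ is negative. On each of the two pieces meeting at $j$, the function $G$ is constant or has a zero, and on $[k,k']$ it has a zero. Hence $G_{j\pm1}\ge G_j$, with at least one strict inequality. Thus $\eta_j>0$, and so $y'_j>y_j\ge0$.

Take $H_t=v_t$ for $t\le j$, and $H_t=0$ afterwards. The violation in (A) can occur only at $j$ or $j+1$. It does not occur at $j$ for small $\varepsilon$, because $y'_j>0$. If $j+1=T$ there is no condition at $j+1$. Otherwise $\Delta^2H_{j+1}=v_j<0$, so the change of rate at $j+1$ increases, which is allowed because $s_{j+1}=0$. This contradicts (A).

**Step 5. The right pieces.** Let $h_t$ be nondecreasing, and suppose that $|v_{k'}|>|v_k|$ on a right piece. It is a lever with $\ell'>\ell$, so $k'<T$ and $s_{k-1}=s_{k'-1}=0$.

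Let $j$ be the end at which $v=G-\gamma$ is negative. On each piece meeting at $j$, the function $G-\gamma$ is constant or has a zero, and on $[k,k']$ it has a zero. As before, $y'_j>0$. Take $H_t=v_t$ for $t\ge j$, and $H_t=0$ earlier. The only possible violation is at $j-1$. But the change of rate there increases and $s_{j-1}=0$. This again contradicts (A), and the theorem is proved. ∎

Since no arm is longer than $T$, one may replace $K$ by $\min(K,T)$. Without any monotonicity, Steps 1–3 still give (8) for all $t$, with $4^{T/5}$ in place of $K$. The reason is that a piece of length $L$ magnifies by at most $\max(1,L-1)\le4^{L/5}$.

## 6. CONSTANT COSTS

**Theorem 3.** *Let the costs be constant, and let $\lambda>1$ not be a triangular number. For arbitrarily large $m$ there are a problem and an optimal schedule $X$ with the following property. If $r_m$ is raised by a sufficiently small $\delta>0$, every new optimal schedule satisfies*

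$$|u'_K-u_K|\ge K\delta,\qquad |x'_{K+1}-x_{K+1}|\ge K\delta .$$

*If $\lambda>K^2/2$, this holds for every optimal $X$.*

We first describe two constructions. They apply to all regular stationary costs and are used again in §7.

**Completing a dual solution.** Suppose that $s_0,\dots,s_n$ satisfy $0\le s_t\le E_t$, give $\nu_t\ge0$ for $0<t<n$, and end with two zeros. Continue the sequence by $\Delta^2s_t=h\beta^t$ for $t\ge n$. The gaps stay nonnegative. The numbers $p_t$ eventually become negative: for $\beta\le1$ their differences start nonpositive and strictly decrease, and for $\beta>1$ their differences tend to $-\infty$.

Let $T$ be the first time after $n$ with $p_T<0$, and reset $p_T=0$. This raises $\nu_{T-1}$, and $\nu_T=w_T+p_{T-1}>0$. We obtain a feasible dual solution. By stationarity, $T-n$ depends only on the costs.

**Finding requirements to fit.** Take a feasible dual solution and a variation with $\gamma=1$ such that

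$$v_t=0\ \text{ where }\nu_t>0,\qquad \eta_t=0\ \text{ where }0<s_t<E_t.\tag{10}$$

Put $y_t=0$ if $\eta_t\in I_t$, and $y_t=-\operatorname{sign}\eta_t$ otherwise. For $t\ge1$, put $u_t=0$ if $\nu_t>0$, and $u_t=1$ otherwise. With $x_0=T+2$, this defines a schedule $X$ and positive integer requirements $r_t=x_t+u_{t-1}-u_t$.

The schedule $X$ satisfies (5). So does $X+\delta G$ when $r_m$ is raised by a small $\delta>0$. The dual solution is therefore optimal for both problems, and every optimal schedule of either problem satisfies (5) with it.

*Proof of Theorem 3.* Scale the costs so that $h=1$, and write

$$\sigma_j(\varphi)=j(j-1)/2+j\varphi .$$

Then $\lambda=\sigma_K(\varphi)$ for some $0<\varphi<1$. Let $\psi=\min(\varphi,1-\varphi)$. Starting at time 0, use the following four groups of gaps in succession:

1. $\sigma_K(\varphi),\dots,\sigma_1(\varphi),0$;
2. $1-\varphi,\ 0,\ \varphi,\ 0,\ 1-\varphi,\ 0,\ \dots,\ 1-\psi,\ 0$;
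3. $\sigma_1(\psi),\dots,\sigma_K(\psi)$;
4. $\sigma_K(\varphi),\dots,\sigma_1(\varphi),0,0$.

The peaks in the second group alternate between $1-\varphi$ and $\varphi$, and the group may be arbitrarily long. Let $m$ be the time at which the fourth group begins.

By (4), the price is positive at the peaks of the second group, at $m$, and at the first of the two final zeros. Also $\nu_{m-1}=\sigma_{K+1}(\psi)-\lambda>0$. All other interior prices vanish. Complete the dual solution as above.

At the zeros of $s$ before $m$, give $G$ the values $\pm K$ alternately, ending with $-K$ at $k=m-1-K$. Put $G_0=0$ and $G_t=1$ for $t\ge m$, and interpolate linearly. Then (10) holds. The second construction gives $r$ and $X$, with $y_{m-1}=0$ because $\eta_{m-1}=0$.

Let $X'$ be any optimal schedule after the revision, and put $D=X'-X$. By (5), $D_{m-1}=0$, $D_m=\delta$, and $D$ is linear on $[k,m-1]$. Since $s_{m-1}>0$, we have $\Delta^2D_{m-1}=y'_{m-1}\le0$. Hence $D_k\le-K\delta$.

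Across each peak of the second group, $D$ is linear and vanishes at the peak. Thus $|D_K|=|D_k|$ and $D_{K+1}=0$, which gives both inequalities. Finally, if $\lambda>K^2/2$, then $\psi<\varphi$ and $s_{m-1}<\lambda$. Every optimal $X$ then has $y_{m-1}=0$, and the same argument applies to it. ∎

## 7. THE CASE OF NONZERO INTEREST

**Theorem 4.** *Let the costs be stationary and regular, with $\lambda\ge6$ and $\beta\ne1$. For arbitrarily large $n$ there is a problem in which, for all sufficiently small $\delta>0$ and whichever optimal schedules are chosen,*

*(a) if $\beta<1$, raising $r_1$ by $\delta$ changes both $x_n$ and $u_n$ by at least $(3/2)^{n/9}\delta$;*

*(b) if $\beta>1$, raising $r_n$ by $\delta$ changes both $x_1$ and $u_1$ by at least $(3/2)^{n/9}\delta$.*

*The difference $T-n$ depends only on the costs.*

*Proof.* By (3), $h>h-h^*=\lambda h(1-\beta)^2/\beta$. Since $\lambda\ge6$, this forces $2/3<\beta<3/2$. Suppose first that $\beta<1$.

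We build a chain of levers from right to left. For a lever $[k,k']$ write $\alpha=s_{k'-1}/h_{k'}$ and $\varphi=s_{k+1}/h_k$. By (7), the two arms give the same gap at the fulcrum exactly when

$$\ell\varphi\beta^{-\ell}+\sum_{j<\ell}j\beta^{-j}=\ell'\alpha\beta^{\ell'}+\sum_{j<\ell'}j\beta^{j}.\tag{11}$$

The price at the hinge $k$ is zero if the next lever to the left starts with the value $\alpha'=1-\varphi$. Put

$$B=1-\beta^2,\qquad q=2+\beta+2\beta^2,\qquad A=\frac{qB}{3\beta^5}.$$

Since $5\beta^5\le q\le5$, we have $A\ge5B/3$. We use two kinds of lever, for which (11) gives:

| Lever | $(\ell,\ell')$ | Next value |
|---|---|---|
| short | $(1,1)$ | $\alpha'=1-\beta^2\alpha$ |
| long | $(2,3)$ | $\alpha'=\frac32\beta^5(A-\alpha)$ |

A short lever has $0<\varphi<1$ whenever $0<\alpha\le1$. A long lever has $\varphi<1$ if $\alpha<A$. It has $\varphi>0$ if $\alpha\ge0$, because $\beta+2\beta^2>1/\beta$ for $\beta>2/3$.

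Call $\alpha$ *good* if $2B/3\le\alpha<\min(1,A)$. A long lever with good $\alpha$ gives $0<\alpha'<1$ and

$$\alpha'\le B\left(q/2-\beta^5\right)<A.$$

The last inequality holds because $\beta^5+q/(3\beta^5)\ge2\sqrt{q/3}>q/2$. So either $\alpha'$ is good or $\alpha'<2B/3$. In the second case, two short levers replace $\alpha'$ by $B+\beta^4\alpha'$. This is less than 1 and lies strictly between $B$ and $5B/3$, so it is good.

Start with $\alpha=1$ and one short lever, which produces the good value $B$. Continue as just described, and stop with the $N$-th long lever. Number the times so that the chain occupies $[0,n]$, using $h_0=h$ at the left end. A long lever takes five periods and a short one takes two, so $n\le9N-2$.

Strictly inside each lever the gaps are positive and rise toward the fulcrum. The price at the fulcrum is therefore positive. Inside a short lever $s_t/h_t=\alpha\beta$. Inside a long one this ratio takes the values

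$$\varphi/\beta,\qquad \beta+2\beta^2+3\alpha\beta^3,\qquad \beta+2\alpha\beta^2,\qquad \alpha\beta .$$

All are less than 6, so $0<s_t<E_t$ inside every lever. Put $s_{n+1}=0$, which makes $\nu_n=0$, and complete the dual solution as in §6.

Take $m=1$. Let $G_0=0$, let $G$ be linear on each lever and equal to 1 at each fulcrum, and let $G_t=1$ for $t>n$. Then (10) holds, and §6 supplies the requirements.

By (5), the difference between any new optimum and any old one is linear on each lever, equals $\delta$ at each fulcrum, and vanishes at 0. It therefore equals $\delta G$ on $[0,n]$. From left to right, a short lever preserves $|G-1|$ and a long one multiplies it by $3/2$. Thus $|G_n-1|=(3/2)^N$, while $G_{n-1}=1$. This proves (a).

Now let $\beta>1$. Build the chain for $1/\beta$, and reflect the ratios $s_t/h_t$ by $t\mapsto n+1-t$. Reflection exchanges $\beta$ and $1/\beta$ in (4). We obtain a chain for $\beta$ on $[1,n+1]$, with $s_0=s_1=0$ and $\nu_1=0$. Put $s_{n+2}=0$, which gives $\nu_{n+1}>0$ because the last value of $\varphi$ was less than 1. Complete the dual solution.

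Take $m=n+1$. Let $G$ be linear on each lever, zero at time 0 and at each fulcrum, and equal to 1 from $m$ on. Again (10) holds, and (5) forces the difference of the optima to be $\delta G$ on $[0,m]$. Here $|G_1|=(3/2)^N$ and $m\le9N$. This proves (b), with $m$ in the role of $n$. ∎

The revision $\delta$ in these examples is exponentially small compared with the requirements. Multiplying $r$ and $x_0$ by a large number turns it into one unit.

Theorems 2 and 4 together settle the question for regular stationary costs with $\lambda\ge6$. The worst magnification is as follows.

| Interest | Before the revised period | After it |
|---|---|---|
| positive | at most $K$ | exponential |
| zero | at most $K$ | at most $K$ |
| negative | exponential | at most $K$ |

## 8. THE CASE OF HOFFMAN AND JACOBS

Here $c_t=e_t^*=0$, $d_t=1$ and $e_t=\lambda$. We now hold the requirements fixed and vary $\lambda$. Call $\lambda>0$ **critical** if the set of optimal schedules is not constant on any neighborhood of $\lambda$. For increasing requirements, critical values at the triangular numbers can be read from the explicit solutions in [1, 2]. The next theorem covers all requirements.

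**Theorem 5.** *With $T$ periods, $\lambda$ is critical for some $r$ and $x_0$ if and only if*

$$\lambda=\frac{\ell(\ell+1)}2\quad(1\le\ell\le T-1)\qquad\text{or}\qquad\lambda=\frac{\ell^2}2\quad(1\le\ell\le T/2)\tag{12}$$

*for an integer $\ell$. In particular, for given $r$ and $x_0$, some list of at most $\lfloor3T/2\rfloor$ schedules contains an optimum for every $\lambda>0$.*

*Proof.* The dual conditions are now $0\le s_t\le\lambda$, $s_T=\lambda$, and $\nu_t=1-\Delta^2s_t\ge0$ for $0<t<T$. The price $\nu_T$ is automatically positive.

Let $\lambda$ lie outside (12), and let $s$ be dual optimal. We shall find $z_0,\dots,z_T$ such that

$$z_t=0\ \text{ where }s_t=0,\qquad z_t=1\ \text{ where }s_t=\lambda,\qquad \Delta^2z_t=0\ \text{ where }\nu_t=0.\tag{13}$$

Call $0$, $T$ and the times with $\nu_t>0$ **posts**. By (6), every time with $s_t=\lambda$ is a post. We take $z$ linear between consecutive posts, which gives the last part of (13).

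Every positive number has a unique expression $\sigma_\ell(\varphi)$ with $\ell$ a positive integer and $0<\varphi\le1$. The triangular numbers are those with $\varphi=1$. For a post $a$ with positive gap, write $s_a=\sigma_{\ell_a}(\varphi_a)$.

Between consecutive posts $a<b$ we have $\Delta^2s=1$. Since $s\ge0$, it has at most two zeros on $[a,b]$, and two zeros must be adjacent. If it has a zero strictly inside, there are two cases.

(i) *There are two zeros on $[a,b]$.* Then $s_a$ and $s_b$ both have the form $\ell(\ell+1)/2$ with $0\le\ell\le T-1$. We need $z_a=z_b=0$.

(ii) *There is just one zero $k$.* Call $a$ and $b$ **linked**. The gaps $s_{k-1}$ and $s_{k+1}$ are positive and add up to 1. Summing twice from $k$ gives

$$\ell_a=k-a,\qquad \ell_b=b-k,\qquad \varphi_a+\varphi_b=1.$$

The condition $z_k=0$ becomes $z_a/\ell_a=-z_b/\ell_b$.

Divide the posts into maximal linked chains, counting an unlinked post as a chain. If a chain has no gap equal to $\lambda$, put $z=0$ on it. Otherwise put $z=1$ at one post with gap $\lambda$, and extend by the relation in (ii).

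A post whose gap is zero, or which occurs in case (i), is linked to no other post and does not have gap $\lambda$. It receives $z=0$, as required.

It remains to consider two posts of one chain that both have gap $\lambda=\sigma_\ell(\varphi)$. Along the chain, $\varphi_a$ alternates between $\varphi$ and $1-\varphi$, while $z_a/\ell_a$ alternates in sign. If the two posts are an even number of links apart, they receive the same value. If they are an odd number apart, then $\varphi=1/2$, so $\lambda=\ell^2/2$. Each is at distance $\ell$ from the nearest zero between them, so $2\ell\le T$. This contradicts the choice of $\lambda$, and (13) is established.

For small $\varepsilon$ of either sign, $s+\varepsilon z$ is dual feasible for $\lambda+\varepsilon$, and the same dual constraints are tight. By (5), a schedule optimal for $\lambda$ stays optimal nearby. The optimal cost is thus locally affine in $\lambda$, and hence affine on each open interval left after the points (12) are removed. The cost of any fixed schedule is affine in $\lambda$ and is never below the optimal cost. If the two agree at one point of such an interval, they agree on its closure. So no value outside (12) is critical. There are $\lfloor3T/2\rfloor$ intervals, which gives the last assertion.

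Conversely, let $2\le n\le T$. Take $r_t=t$ for $t\le n$, and $r_t=0$ afterwards. Consider the schedule that produces $(n+1)/2$ in each of the first $n$ periods and nothing later. Its stock is positive for $0<t<n$.

Conditions (5) force $s_n=\lambda$ and $\Delta^2s_t=1$ for $0<t<n$. They force $s_0=0$ if $x_0=0$, and $s_0=\lambda$ if $x_0=n+1$. The resulting parabola, continued by the constant $\lambda$, is dual feasible exactly when it is nonnegative at the integer times. So the schedule is optimal exactly for $\lambda\ge n(n-1)/2$ in the first case, and exactly for $\lambda\ge\frac12\lfloor n^2/4\rfloor$ in the second. Taking $n=\ell+1$ and $n=2\ell$, respectively, gives every value in (12). ∎
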